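# A CONVERSE TO THE LOWER-BOUND PRINCIPLE FOR FIXED-STEP REWEIGHTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic-approximation algorithm converges reliably if its quadratic lies beneath the log-likelihood. We prove a converse. Consider any regression model whose log-likelihood terms are finite, concave and continuously differentiable, and any rule which gives each observation a positive definite weight depending continuously on its current linear predictor. Suppose that the resulting algorithm converges for all designs, offsets and starting values, both at one fixed step length and at half that length. Then its quadratic becomes a global lower-bound when the curvature is multiplied by an absolute constant, independent of the model, the weights and the dimension. The half step cannot be omitted from the hypothesis. For scalar predictors it follows that, at every nondegenerate maximum, the sharp lower-bound algorithm has the best local speed of all such algorithms, up to the same constant.

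*Key words and phrases:* Maximum likelihood estimation, lower-bound algorithm, iteratively reweighted least squares, monotonicity, periodic orbits, Newton-Raphson algorithm.

## 1. Introduction and overview

Many regression models are fitted by repeated weighted least squares (Green (1984)). Each observation supplies a score and a weight, and the next estimate maximizes the resulting quadratic. Newton-Raphson, Fisher scoring and several EM-algorithms differ only in their weights. This suggests the following problem:

(1.1) Which weights give convergence for every data set and every starting value?

Böhning and Lindsay (1988) gave a sufficient condition. If the quadratic lies beneath the log-likelihood, then the algorithm is monotonic and converges. Related bounds appear in Voss and Eckhardt (1980), and the principle is now part of the theory of minorization algorithms (Lange *et al.* (2000)). Its price is speed, since a global lower-bound may be far more curved than the log-likelihood near its maximum. Considerable effort has therefore gone into finding the flattest lower-bounds (Jaakkola and Jordan (2000), de Leeuw and Lange (2009), Browne and McNicholas (2015)).

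These optimality results compare lower-bounds with one another. They leave open whether the price has to be paid. An algorithm might be allowed some very bad steps and still converge. Indeed, Böhning and Lindsay showed that Newton-Raphson behaves in just this way on doubly concave likelihoods with one parameter, and they observed that their argument gives no guarantee with several.

We answer (1.1) up to an absolute constant, for concave models and for algorithms whose convergence survives a halving of the step length. *Every such algorithm is a lower-bound algorithm whose steps have been lengthened by a factor of at most $C$.* Conversely, any factor less than 2 is safe. The weights need not be related to the Hessian, and no growth or shape condition is imposed on them. The result concerns fixed step lengths. It does not apply to safeguards which consult the total log-likelihood, such as the adaptive step-halving of Marschner (2011).

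Earlier work on damped Newton methods gives sufficient conditions, such as the Hessian stability of Karimireddy *et al.* (2018), and particular examples of failure (e.g., Zozoulenko *et al.* (2026), Appendix D). Our method is closest to that of Kharitenko and Scherer (2022), who use convex duality to turn the absence of a Zames-Falb multiplier into instability in a higher dimension, and of Goujaud *et al.* (2023), who construct symmetric cycles of the heavy-ball method. We borrow the duality and the cyclic symmetry from these papers. There the algorithm has constant coefficients, and the nonlinearity may be designed to defeat it. Here the log-likelihood term and the weight function are both prescribed, and only the data may be chosen. The main task is to exclude all multipliers under this restriction, uniformly over models and weights.

Section 2 fixes notation. Section 3 derives two necessary conditions for convergence, and Section 4 proves the main theorem. Section 5 applies it to rates of convergence. Section 6 returns to doubly concave likelihoods.

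## 2. Notations and definitions

- *Model*: a family of concave, continuously differentiable functions $l_y:\mathbb R^q\to\mathbb R$, indexed by the response $y$.
- *Weights*: a family of continuous maps $W_y$ from $\mathbb R^q$ to the symmetric positive definite $q\times q$ matrices.
- *Data set*: finitely many responses $y_i$, offsets $a_i\in\mathbb R^q$ and $q\times p$ matrices $X_i$, with $\sum X_i^TX_i$ nonsingular. The dimension $p$ is arbitrary.
- *Log-likelihood and curvature matrix*:
$$l(\pi)=\sum_i l_{y_i}(a_i+X_i\pi),\qquad G(\pi)=\sum_i X_i^TW_{y_i}(a_i+X_i\pi)X_i .$$

The algorithm with step length $s>0$ is
$$\pi_{t+1}=\pi_t+sG(\pi_t)^{-1}\nabla l(\pi_t).\tag{2.1}$$
We call it *reliable at $s$* if $\nabla l(\pi_t)\to0$ from every starting value, on every data set for which the set of maximizers of $l$ is nonempty and bounded. We say that it *cycles at $s$* if it has a nonconstant periodic orbit on some such data set. An algorithm which cycles is not reliable.

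Let $\kappa\in[0,\infty]$ be the smallest number such that, for all $y$, $a$ and $h\ne0$,
$$l_y(a+h)\ge l_y(a)+h^T\nabla l_y(a)-\kappa\,h^TW_y(a)h/2 .\tag{2.2}$$
Thus $\kappa W$ is the smallest multiple of the weights which gives a lower-bound.

## 3. Convergence and quadratic-approximation

Fix $y$, $a$, $h\neq0$ and $s$, and restrict the model to a line by putting
$$g(x)=-h^T\nabla l_y(a+xh),\qquad w(x)=h^TW_y(a+xh)h/s .\tag{3.1}$$
Then $g$ is continuous and nondecreasing, and $w$ is continuous and positive. Any two functions on $\mathbb R$ with these properties will be called a *pair*. We write
$$D(z,x)=\int_x^z\{g(u)-g(x)\}\,du\ge0,\qquad r(x,z)=g(x)+w(x)(z-x).$$

Consider observations with response $y$, offsets $a+b_ih$ and matrices $hx_i^T$. With $\eta_{i,t}=b_i+x_i^T\pi_t$, the step (2.1) is equivalent to
$$\sum_i x_i\,r(\eta_{i,t},\eta_{i,t+1})=0 .\tag{3.2}$$

Our data sets will consist of groups of observations having a common offset and covariates which sum to zero. If $g$ is nonconstant, such a data set has a nonempty bounded set of maximizers. To see this, note that subtracting a constant from $g$ changes $l$ only by a constant. We may thus assume that $g$ takes both signs, and then each term tends to $-\infty$ as its predictor tends to $\pm\infty$.

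### 3.1 *Area-estimation*

In the interpretation of Böhning and Lindsay, $g(z)-g(x)$ is an area determined by the Hessian curve, and the algorithm estimates it by a rectangle of height $w(x)$. The first condition says that the rectangles from the two endpoints together cover this area.

**LEMMA 3.1.** *If the algorithm is reliable at $s$, then each pair (3.1) satisfies*
$$g(z)-g(x)\le\{w(x)+w(z)\}(z-x)\quad\text{for all }x<z .\tag{3.3}$$

PROOF. Suppose that (3.3) fails at $x=b-\pi_0$, $z=b+\pi_0$. Take two observations with $b_i=b$ and $x_i=\pm1$. The iteration is $\pi\mapsto-R(\pi)\pi$, where $R$ is even, continuous for $\pi\neq0$, and $R(\pi_0)>1$. If $R(\pi)=1$ for some $\pi>\pi_0$, there is a cycle. Otherwise $|\pi_t|\ge\pi_0$ for all $t$, and the gradient stays away from zero. □

Halving $s$ doubles $w$. At step lengths $s/2$ and below, the area is therefore bounded by a trapezoid:
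$$g(z)-g(x)\le\{w(x)+w(z)\}(z-x)/2\quad\text{for all }x<z .\tag{3.4}$$

### 3.2 *Multipliers*

For a real sequence $\eta$ of period $k$, define its *increments*, *residuals* and *variation* by
$$d_t=\eta_{t+1}-\eta_t,\qquad r_t(\eta)=r(\eta_t,\eta_{t+1}),\qquad V(\eta)=\sum_t|d_t| .$$
Sums run over one period. For a second sequence $N$ of period $k$, let $M_t(\eta)=\sum_uN_ud_{t+u}$. Then $M$ is linear in $\eta$, and
$$\sum_tM_t(\eta)=0,\qquad \sum_t|M_t(\eta)|\le V(\eta)\sum_u|N_u| .\tag{3.5}$$
We call a nonconstant $N$ a *multiplier* for the pair if
$$J(\eta):=\sum_tM_t(\eta)\,r_t(\eta)\ge0\quad\text{for all }\eta\text{ of period }k .\tag{3.6}$$

**LEMMA 3.2.** *Suppose that a pair (3.1), with $g$ nonconstant, has no multiplier of some period $k\ge2$. Then the algorithm cycles at $s$.*

PROOF. Put $F_u(\eta)=\sum_tr_t(\eta)d_{t+u}$, so that $J=\sum_u N_uF_u$. The map $F$ is continuous, vanishes on constant sequences, and takes values in the space $H\subset\mathbb R^k$ of vectors with sum zero. By hypothesis its range lies in no closed half-space of $H$ bounded by a hyperplane through the origin. The convex cone generated by the range is therefore $H$.

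We first find finitely many values of $F$, not all zero, whose sum is zero. (The passage to equal coefficients is in the spirit of Seymour and Zaslavsky (1984).) Choose a basis $F(\eta^1),\dots,F(\eta^{k-1})$ of $H$, and use coordinates in this basis. For $\tau\in[0,\infty)^{k-1}$ let
$$\Gamma(\tau)=\sum_j\big[\lfloor\tau_j\rfloor F(\eta^j)+F\big((\tau_j-\lfloor\tau_j\rfloor)\eta^j\big)\big].$$
This map is continuous, and $\|\Gamma(\tau)-\tau\|_\infty\le R$ for some $R$. Write $(-1,\dots,-1)$ as a positive combination of values of $F$, approximate the coefficients by rationals, and multiply by a suitable integer. This gives a finite sum $v$ of values of $F$ with all coordinates less than $-R$. The map $\tau\mapsto\tau-\Gamma(\tau)-v$ sends the cube $\|\tau+v\|_\infty\le R$ into itself. By Brouwer's theorem, $\Gamma(\tau)+v=0$ for some $\tau$.

We now have finitely many sequences $\zeta^j$, not all constant, with $\sum_jF(\zeta^j)=0$. Let $b_j$ be the mean of $\zeta^j$. For each $j$ and $i=1,\dots,k$, take one observation with offset parameter $b_j$ and covariate vector $(\zeta^j_{i+u}-b_j)_{u=1}^k$. Let $\pi_t$ be the $t$-th unit vector, with $t$ taken modulo $k$. At $\pi_t$, observation $(j,i)$ has predictor $\zeta^j_{i+t}$. Coordinate $u$ of the left side of (3.2) is then $E_{u-t}$, where
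$$E_u=\sum_{j,i}(\zeta^j_{i+u}-b_j)\,r_i(\zeta^j).$$
Since $E_{u+1}-E_u=\sum_jF_u(\zeta^j)=0$ and $\sum_uE_u=0$, all $E_u$ vanish. Projecting $\pi_t$ onto the span of the covariates gives a design of full rank and a nonconstant periodic orbit. □

A multiplier remains one if we add a constant to $g$, multiply both functions by a positive number, or replace the pair by
$$\big(hg(a+hx),\ h^2w(a+hx)\big),\qquad h\ne0 .\tag{3.7}$$
These operations also preserve (3.3), (3.4) and, at corresponding points, the ratio $D(z,x)/\{w(x)(z-x)^2\}$. Finally, $J$ is linear in the pair. A common multiplier of several pairs is thus a multiplier of any positive mixture of them.

## 4. The converse to the lower-bound principle

We show that a pair satisfying (3.4) cannot have multipliers of every period if $D(z,x)$ is ever much larger than $w(x)(z-x)^2$. The first lemma disposes of weights which vary very rapidly. The second treats a regular class of pairs, and the third reduces all remaining pairs to that class. The main theorem follows them.

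### 4.1 *Steep weights*

Call $w$ *steep* if for every integer $R\ge3$ there are $a$ and $h\ne0$ such that
$$w(a+jh)\le w(a)/R^2,\qquad j=1,\dots,R .$$
A weight which tends to zero in either tail is steep. So is a weight which is not bounded by a polynomial. Indeed, if the condition fails for some $R$, then the choice $h=-a/R$ gives
$$w(a)\le R^2\max\{w(x):|x|\le(1-1/R)|a|\},$$
and iteration yields a polynomial bound.

**LEMMA 4.1.** *Suppose that a pair satisfies (3.3) and has multipliers of every period $k\ge 2$, and that $w$ is steep. Then $D(z,x)\le w(x)(z-x)^2$ for all $x,z$.*

PROOF. Given a multiplier of period $k$, put $\lambda_u=N_{u-1}-N_u$. Then
$$M_t(\eta)=\sum_{u=1}^{k-1}\lambda_u(\eta_{t+u}-\eta_t),$$
and these $\lambda_u$ are not all zero.

We claim that they are nonnegative. For each $R$, the operations of Section 3.2 let us assume that $w(0)=1$, that $w(j)\le R^{-2}$ for $j=1,\dots,R$, and that $g(2)=0$. Applying (3.3) on $[0,1]$, $[1,2]$ and $[2,R]$ gives $g(0)\ge-4/3$ and $0\le g(R)\le2/R$. Take $\eta_0=0$, $\eta_u=R$, and all other entries equal to 2. Then $r_0\ge2/3$, and the other residuals are $O(1/R)$. Also $M_0=R\lambda_u+O(1)$, and every $M_t$ is $O(R)$. If $\lambda_u<0$, then $J(\eta)<0$ for large $R$. This proves the claim.

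If the lemma fails, we may assume that $D(1,0)>w(0)$. Take $\eta_t=(k-t)/(k-1)$ for $1\le t\le k$. Summing the definition of $D$ over a period gives, for $1\le u<k$,
$$\sum_tr_t(\eta_{t+u}-\eta_t)=-\sum_tD(\eta_{t+u},\eta_t)+w(0)\eta_u+O\big(\min(u,k-u)/k\big).\tag{4.1}$$
Here we have used $\sum_t|\eta_{t+u}-\eta_t|\le2\min(u,k-u)$.

Fix a small $\varepsilon>0$. For $u\le\varepsilon k$, the term $t=k$ of the sum on the right is close to $D(1,0)$, so (4.1) is negative. For $u\ge(1-\varepsilon)k$, we have $\eta_u=O(\varepsilon)$, while the term $t=1$ is close to $D(0,1)>0$. Again (4.1) is negative. For the remaining $u$, with $\varphi=u/k$, the sum is at least
$$k\Big\{\int_\varphi^1D(x-\varphi,x)\,dx-o(1)\Big\}$$
uniformly as $k\to\infty$. The integral is continuous in $\varphi$, and it is positive because $g$ is nonconstant on $[0,1]$. For large $k$, then, (4.1) is negative for every $u$. Hence $J(\eta)<0$, a contradiction. □

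### 4.2 *Regular pairs*

The idea of the next proof is as follows. When $w(0)$ is small, a sequence can jump from 0 to 1 and return with almost no residual. It then nearly attains equality in (3.6). Since its residuals can be perturbed in either direction, $M$ must nearly annihilate it. Such sequences are numerous enough to force $N$ to be constant.

For $0<\beta<1$ write $c=\beta^2$, $L=\log(1/\beta)$ and $I=[\beta^5,20]$.

**LEMMA 4.2.** *The following holds for every $\beta$ below an absolute positive constant. Let $(g,w)$ be a pair with $g$ odd and $w$ even, and put $\alpha(x)=g(x)/\{xw(x)\}$. Suppose that:*

(a) *$x^cw(x)$ and $x^{c-1}g(x)$ are nondecreasing on $(0,\infty)$;*

(b) *on $I$, $\alpha\le3/5$ and $x^{-c}\alpha(x)$ is nonincreasing;*

(c) *$w(0)\le g(\beta^5)$.*

*Then for some $k\geq2$ there is no multiplier of period $k$.*

PROOF. All constants implied by $O(\cdot)$ in this proof are absolute. For small $\beta$ we have $(20/\beta^5)^c\le2$, so that
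$$g(x)\le2(x/z)g(z),\qquad\alpha(z)\le2\alpha(x)\qquad\text{for }x\le z\text{ in }I .\tag{4.2}$$
Put $A=-\log(1-\alpha)$. Then $\alpha\le A\le2\alpha$ on $I$. Since $cL\le\beta$, condition (b) also gives
$$A(z)\le\{1+O(\beta)\}A(x)\qquad\text{for }x\le z\text{ in }I .\tag{4.3}$$
Steps 2 to 4 construct finitely supported sequences on the integers, whose residuals and variation are defined as before. Note that $r(0,0)=0$, and that changing the sign of a sequence changes the sign of its residuals.

*Step 1. The free descent.* Let $x_1=1$ and $x_{t+1}=\{1-\alpha(x_t)\}x_t$. While $x_t\in I$ we have $r(x_t,x_{t+1})=0$ and $2x_t/5\le x_{t+1}<x_t$. Let $\nu$ be the last index with $x_\nu\ge1/2$. Let $m$ and $n$ be the first indices with $x_m\le\beta^2$ and $x_n\le\beta^4$. These exist because $\alpha$ has a positive minimum on $I$, and $\nu<m<n$. Put
$$\bar\alpha=\max_{[\beta,1]}\alpha,\qquad S=\lceil1/\bar\alpha\rceil .$$

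We have $\sum_{t<n}A(x_t)=\log(1/x_n)=O(L)$. Since $\sum_{t\le\nu}A(x_t)>\log2$, some $t\le\nu$ has $\alpha(x_t)\ge1/(4\nu)$. By (4.2), $\alpha(x_t)\ge1/(8\nu)$ for $\nu\le t<n$. Likewise $\alpha(x_t)\ge\bar\alpha/2$ for $m\le t<n$. Hence
$$n=O(\nu L),\qquad n-m=O(SL).\tag{4.4}$$

*Step 2. Returning to zero.* For $j=m$ or $j=n$, let $j'$ be the last index with $x_{j'}\ge4x_j$. Then $x_{j'}\le10x_j$. Define $\eta_t=x_t$ for $1\le t\le j'$,
$$\sqrt{\eta_t}=\frac{\sqrt{x_{j'}}}{\sqrt{x_{j'}}-\sqrt{x_j}}\,\big(\sqrt{x_t}-\sqrt{x_j}\big)\qquad\text{for }j'\le t\le j,$$
and $\eta_t=0$ otherwise. The fraction lies in $[1,2]$. For $j'\le t<j$ we thus have $0<\eta_t\le x_t$ and
$$\eta_t-\eta_{t+1}\le4\sqrt{\eta_t/x_t}\,(x_t-x_{t+1}),\qquad w(\eta_t)\le\sqrt{x_t/\eta_t}\;w(x_t),$$
the latter by (a). Therefore $0\le w(\eta_t)(\eta_t-\eta_{t+1})\le4g(x_t)$. As $r_0=w(0)$, every residual is at most $4g(10x_j)$ in absolute value.

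Call this sequence $Y$ when $j=m$, and $Z$ when $j=n$. Set
$$\delta=\beta g(x_{m+1}),\qquad\delta'=g(\beta)/2 .$$
By (4.2), the residuals of $Z$ are $O(\beta\delta)$ and those of $Y$ are $O(\beta\delta')$. In particular, $w(0)$ obeys both bounds. Moreover $V(Z)=2$, $V(Z-Y)=O(\beta^2)$, and $Z_t=x_t$ for $1\le t\le m+1$.

*Step 3. Prescribing residuals during the descent.* For each $\sigma\in\{-1,1\}^m$ we construct a sequence $\eta=Z^\sigma$ which agrees with $Z$ outside $1,\dots,m$ and satisfies
$$r_t(Z^\sigma)=\delta\sigma_t\quad(1\le t\le m),\qquad V(Z^\sigma-Z)=O(\beta L).\tag{4.5}$$

We work backwards from $t=m$. Suppose that $x_{m+1}\le\eta_{t+1}\le2$. The function $r(x,\eta_{t+1})$ is at least $\delta$ at $x=\eta_{t+1}$. By (b) it is at most $-g(x)/2\le-\delta$ at $x=10\eta_{t+1}$. Some $\eta_t$ between these points, and hence in $I$, gives the required residual.

For $t\le i\le m$ we have $\delta\le\beta g(\eta_i)$, and so
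$$\log(\eta_i/\eta_{i+1})=\{1+O(\beta)\}A(\eta_i).$$
In particular $\sum_{i=t}^mA(\eta_i)=O(L)$. Put $e_i=\log(\eta_i/x_i)$, so that $e_{m+1}=0$ and
$$e_i-e_{i+1}=A(\eta_i)-A(x_i)+O(\beta A(\eta_i)).$$
By (4.3) we can write this as
$$e_i+\mu_i=e_{i+1}+f_i,\qquad \mu_ie_i\ge0,\qquad f_i=O\big(\beta A(\eta_i)+\beta A(x_i)\big).$$
Thus $|e_i|+|\mu_i|\le|e_{i+1}|+|f_i|$, and summation gives
$$|e_t|+\sum_{i=t}^m|\mu_i|\le\sum_{i=t}^m|f_i|=O(\beta L).$$
It follows that $\eta_t\le2$, so the induction continues down to $t=1$. It also follows that $\sum_{i=1}^m|e_i-e_{i+1}|=O(\beta L)$. Since $\eta_i-x_i=x_i\{\exp(e_i)-1\}$ and the $x_i$ decrease from 1, we obtain (4.5). All other residuals of $Z^\sigma$ are $O(\beta\delta)$.

*Step 4. Prescribing residuals near zero.* For $j\le S$ and $\sigma\in\{0,1\}^j$ we construct a sequence $P$ which vanishes outside $1,\dots,j$ and satisfies
$$r_t(P)=-\delta'\sigma_t\quad(1\le t\le j),\qquad V(P)=O(\beta).\tag{4.6}$$
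Let $z_i=\beta(1-3\bar\alpha/2)^{-i}$. For $0\le i\le S$ we have $\beta\le z_i\le\beta\exp(4\bar\alpha S)\le\beta e^8\le1$. Start from $P_{j+1}=0$. If $0\le P_{t+1}\le z_i$ with $i<S$, then $r(P_{t+1},P_{t+1})\ge0$, whereas
$$r(z_{i+1},P_{t+1})\le g(z_{i+1})-\tfrac32\bar\alpha z_{i+1}w(z_{i+1})\le-g(z_{i+1})/2\le-\delta' .$$
We can therefore choose $P_t\in[P_{t+1},z_{i+1}]$ with the required residual. Then $V(P)=2P_1=O(\beta)$. The only other residual which can be nonzero is $r_0(P)=O(\beta\delta')$.

*Step 5. Testing a multiplier.* Suppose that $N$ is a multiplier of period $k=2n$. Adding a constant to $N$ does not change $M$, so we may normalize to $\sum N_u=0$ and $\sum|N_u|=1$. We now read the sequences above modulo $k$. By (3.5) and (3.6), for any $\Delta>0$,
$$V(\eta)=O(1)\ \text{ and }\ r_t(\eta)=\Delta\{\sigma_t+O(\beta)\}\text{ for all }t\quad\Longrightarrow\quad\sum_t\sigma_tM_t(\eta)\ge-O(\beta).\tag{4.7}$$

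Fix $0\le u\le\nu$, and let $\theta_u$ be the operation which sets the entries $1,\dots,u$ to zero. Applied to $Y$, $Z$ or $Z^\sigma$, it makes the residuals at $0,\dots,u-1$ zero, makes that at $u$ at most $2w(0)$, and leaves the others unchanged. It does not increase the variation of these sequences or of their differences. Put $v_t=M_t(\theta_uZ)$. We claim that
$$\sum_t|v_t|=O(\beta L).\tag{4.8}$$
We use three tests. In each, $\sigma$ in (4.7) is zero outside the interval being tested.

(i) Apply (4.7) to $\theta_uZ^\sigma$, choosing $\sigma_tv_t=-|v_t|$. By (3.5) and (4.5), the sum of $|v_t|$ over $u<t\le m$ is $O(\beta L)$.

(ii) Let $j=n$ or $j=n+u$, and choose $\sigma_tv_{j+t}=-|v_{j+t}|$ for $1\le t\le m$. Consider the two sequences
$$\eta^\pm_t=(\theta_uZ)_t\pm Z^{\pm\sigma}_{t-j}.$$
The first summand vanishes at times $n,\dots,k+u$, and the second is supported strictly inside this interval. Their residuals therefore add. Both $\eta^+$ and $\eta^-$ have residual $\delta\sigma_t$ at time $j+t$ for $1\le t\le m$, and residuals $O(\beta\delta)$ elsewhere. Their average differs from $\theta_uZ$ by a sequence of variation $O(\beta L)$. Averaging the two instances of (4.7) shows that the sum of $|v_t|$ over $j<t\le j+m$ is $O(\beta L)$.

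(iii) Take any interval of at most $S$ times contained in $m<t<k+u$. Translate a sequence $P$ from Step 4 to this interval, and apply (4.7) to $\theta_uY\pm P$ with $\Delta=\delta'$. The residuals again add, and both sequences are within variation $O(\beta)$ of $\theta_uZ$. Hence the sum of $v_t$ over any subset of the interval is $O(\beta)$ in absolute value. So is the sum of $|v_t|$ over the interval.

Since $u<m$, tests (i) and (ii) cover all times $u<t<k+u$ except for two intervals of at most $n-m$ times each. By (4.4), these are covered by $O(L)$ applications of (iii). The single remaining value $v_u$ is controlled by $\sum v_t=0$. This proves (4.8).

*Step 6. Conclusion.* For $1\le j\le\nu$, the indicator of the times $1,\dots,j$ equals
$$\sum_{u=0}^{j-1}(\theta_uZ-\theta_{u+1}Z)/x_{u+1}.$$
After collecting terms, the coefficients of the $\theta_uZ$ have absolute sum $2/x_j\le4$. On this indicator $M_t$ takes the value $N_{-t}-N_{j-t}$. Thus (4.8) gives
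$$\sum_t|N_t-N_{t+j}|=O(\beta L),\qquad1\le j\le\nu .$$
By (4.4), any shift modulo $k$ is composed of $O(L)$ such shifts. Since $N$ has mean zero,
$$1=\sum_t|N_t|\le\max_j\sum_t|N_t-N_{t+j}|=O(\beta L^2).$$
This is false for sufficiently small $\beta$. □

### 4.3 *Averaging over scales*

From now on $\beta$ is a fixed absolute constant. We take it small enough for Lemma 4.2, and such that $e\beta\le1$ and $(\beta^6/20)^c\ge1/2$. Put $C_0=96\beta^{-7}$.

**LEMMA 4.3.** *If a pair satisfies (3.4) and has multipliers of every period $k\ge2$, then*
$$D(z,x)\le C_0\,w(x)(z-x)^2\quad\text{for all }x,z .$$

PROOF. By Lemma 4.1 we may assume that $w$ is bounded by a polynomial. Suppose that the conclusion fails. Using (3.7), we may assume that it fails at $x=0$ and $z=b:=\beta^6$, and that $g(0)=0$. Then $g(b)/b>C_0w(0)$.

Average the pair with its reflection $(-g(-x),w(-x))$, keeping the same notation. Now $g$ is odd, $w$ is even, and the multipliers and (3.4) are preserved. The function $f(x)=g(x)/x$ satisfies
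$$f(b)\ge48\beta^{-7}w(0),\qquad0\le f(x)\le\{w(x)+w(0)\}/2 .\tag{4.9}$$

Let $\varepsilon=c/4$, and define the finite numbers
$$\gamma=\inf\Big\{\lambda\ge0:\int_0^\infty w(e^u)e^{-\lambda u}du<\infty\Big\},\qquad\gamma'=\max(\gamma-\varepsilon,\varepsilon).$$
For $U>0$, let $K$ be the positive continuous function with $K(0)=1$ for which $-K'/K$ equals $-\varepsilon$ on $(-\infty,0)$, $\gamma'$ on $(0,U)$, and $\gamma+\varepsilon$ on $(U,\infty)$. Then $\int K\le2/\varepsilon$. Put
$$\tilde w(x)=\int K(u)w(e^ux)\,du,\qquad\tilde g(x)=\int K(u)e^{-u}g(e^ux)\,du,\qquad \tilde f(x)=\tilde g(x)/x.$$

The integrals converge by the choice of $\gamma$ and by (4.9). We also have
$$\tilde w(e^v)=\int K(u-v)w(e^u)\,du,\tag{4.10}$$
and likewise for $\tilde f$. Both functions are therefore differentiable on $(0,\infty)$. As $v\to-\infty$, the contribution of $u\ge0$ to (4.10) tends to zero, and the rest tends to $w(0)\int K$. Thus $\tilde w$ is continuous at zero. By (4.9), so is $\tilde g$. Hence $(\tilde g,\tilde w)$ is a pair. It is a positive mixture of pairs of the form (3.7), and so has multipliers of every period.

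We now verify the hypotheses of Lemma 4.2 for this pair. By (4.10), the derivatives of $\log\tilde w(e^v)$ and $\log\tilde f(e^v)$ are weighted averages of $-K'/K$. They lie in $[-\varepsilon,\gamma+\varepsilon]$, which gives (a).

Since $g$ is nondecreasing, $f\ge f(b)/e$ on $[b,eb]$. For $x\in I$ it follows that
$$\tilde f(x)\ge(b/x)^\varepsilon f(b)/e\ge f(b)/6\ge8\beta^{-7}w(0)\ge\beta^{-5}\tilde w(0).$$
At $x=\beta^5$ this is (c). Combined with $\tilde f\le\{\tilde w+\tilde w(0)\}/2$, it also gives
$$\tilde\alpha=\tilde f/\tilde w\le1/(2-\beta^5)\le3/5\quad\text{on }I .$$

It remains to bound the derivative of $\log\tilde\alpha(e^v)$ by $c=4\varepsilon$ for $e^v\in I$. If $\gamma\le2\varepsilon$, the bounds already found suffice. Otherwise $\gamma'=\gamma-\varepsilon$, and $\int_0^\infty w(e^u)e^{-\gamma'u}du=\infty$. Then $\tilde w\to\infty$ uniformly on $I$ as $U\to\infty$, while the contribution of $u<v$ to (4.10) stays bounded. For large $U$ the derivative of $\log\tilde w(e^v)$ is thus at least $\gamma-2\varepsilon$, and that of $\log\tilde\alpha(e^v)$ is at most $3\varepsilon$. So (b) holds, and Lemma 4.2 gives a contradiction. □

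### 4.4 *The main theorem*

Part (a) below is the familiar lower-bound argument, included for comparison with its converse.

**THEOREM 4.1.** *There is an absolute constant $C$ such that, for every model and all weights as in Section 2:*

(a) *Sufficiency: If $s\kappa<2$, the algorithm is monotonic and reliable at $s$.*

(b) *Necessity: If the algorithm is reliable at both $s$ and $s/2$, then $s\kappa\le C$. Consequently, on every data set and for all $\pi$ and $h$,*
$$l(\pi+h)\ge l(\pi)+h^T\nabla l(\pi)-\frac{C}{2s}\,h^TG(\pi)h .$$

(c) *Steep weights: If $q=1$ and every $W_y$ is steep, then reliability at $s$ alone implies $s\kappa\le2$.*

PROOF. For (a), summing (2.2) over the observations gives
$$l(\pi_{t+1})-l(\pi_t)\ge s(1-s\kappa/2)\,\nabla l(\pi_t)^TG(\pi_t)^{-1}\nabla l(\pi_t).$$
The iterates remain in a compact level set of $l$, on which $G$ is bounded. Hence $\nabla l(\pi_t)\to0$.

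For (b), fix $y$, $a$ and $h$, and form the pair (3.1) at step length $s/2$. We may assume that $g$ is nonconstant, since otherwise $D=0$. Reliability at $s$ and Lemma 3.1 give (3.4). Reliability at $s/2$ and Lemma 3.2 give multipliers of every period. By Lemma 4.3,
$$l_y(a)+h^T\nabla l_y(a)-l_y(a+h)=D(1,0)\le2C_0\,h^TW_y(a)h/s .$$
Thus $C=4C_0$ will do.

For (c), form the pair at step length $s$ and use Lemma 4.1 in place of Lemma 4.3. □

In particular, let $s^*$ be the supremum of those $s\geq0$ for which the algorithm is reliable throughout $(0,s]$. Then
$$2/\kappa\le s^*\le C/\kappa .$$
The algorithm is thus reliable at all sufficiently small step lengths if and only if some multiple of its weights gives a lower-bound.

The value of $C$ produced by the proof is very large, and we have not determined the best one. Nor do we claim that the cycles attract nearby orbits. We can show, however, that the half step in (b) is needed.

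*Example A.* Let $q=1$, and for a single response take
$$W(x)=5+\log(1+x^2),\qquad l_y(x)=-\int_0^xuW(u)\,du .$$
Here $\kappa=\infty$, since $l_y(x)/x^2\to-\infty$. Nevertheless the algorithm is reliable at $s=1$.

Indeed, $\pi_{t+1}$ then minimizes $\sum_iW(\eta_{i,t})(a_i+X_i\pi)^2$, where $\eta_{i,t}=a_i+X_i\pi_t$. Comparison with $\pi=0$ gives $5\|\eta_{t+1}\|^2\le W(\|\eta_t\|)\sum a_i^2$, so the iterates are bounded. Write $x,z,z'$ for three consecutive predictors of one observation. By (3.2), the quantities $W(x)z(z-z')$ sum to zero over the observations. With $\Psi(x)=\int_0^{|x|}u^2W'(u)\,du$, we have
$$\begin{aligned}2W(x)z(z-z')={}&W(x)(z'-z)^2+\int_{|x|}^{|z|}(z'^2-u^2)W'(u)\,du\\&+\{W(x)z^2-\Psi(x)\}-\{W(z)z'^2-\Psi(z)\}.\end{aligned}$$
Put $d=|z'-z|$. Then $z'^2-u^2\ge-2ud$ for $0\le u\le|z|$, and $u^2-z'^2\ge-2ud-d^2$ for $u\ge|z|$. Since $0\le uW'(u)\le2$, the first line on the right is at least
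$$5d^2-4d|z-x|\ge3d^2-2(z-x)^2 .$$
The second line telescopes in time. Therefore $\sum_t\|\eta_{t+1}-\eta_t\|^2<\infty$, and $\nabla l(\pi_t)\to0$. By Lemmas 3.1, 3.2 and 4.3, the same algorithm cycles at every $s\le1/2$.

## 5. Applications

### 5.1 *Rate of convergence*

Let $q=1$. The smallest weight which gives a lower-bound at $a$ is the *sharp* weight of de Leeuw and Lange (2009),
$$W^*_y(a)=\sup_{h\ne0}\,2\{l_y(a)+hl_y'(a)-l_y(a+h)\}/h^2 .$$
Suppose that the $l_y$ are twice continuously differentiable, and that $\hat\pi$ is a maximizer at which $H=-\nabla^2l(\hat\pi)$ is positive definite. The derivative of the map (2.1) at $\hat\pi$ is $\mathbb I-sG(\hat\pi)^{-1}H$. Its spectral radius $\rho$ is the local rate of convergence, and $1-\rho$ measures the speed. Let $G^*$ and $\rho^*$ be the corresponding matrix and spectral radius for $W^*$ with $s=1$.

**THEOREM 5.1.** *In this setting, suppose that the algorithm is reliable at $s$ and $s/2$. Then $W_y/s\ge W_y^*/C$ everywhere, and on every data set with a nondegenerate maximum,*
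$$1-\rho\le C(1-\rho^*).$$
*If all the $W_y$ are steep, reliability at $s$ suffices and $C$ may be replaced by 2.*

PROOF. By definition $W^*_y\le\kappa W_y$, so the first assertion follows from Theorem 4.1. At $\hat\pi$ we then have $H\le G^*\le CG/s$ in the Loewner ordering. Hence
$$1-\rho\le\min_{h\ne0}\frac{s\,h^THh}{h^TGh}\le C\min_{h\ne0}\frac{h^THh}{h^TG^*h}=C(1-\rho^*).$$
The steep case is the same, with Theorem 4.1(c). □

Note that the comparison holds on each data set separately. An algorithm which is safe on all data sets at both step lengths cannot improve on the speed of the sharp algorithm by more than the factor $C$ on even one of them.

### 5.2 *Logistic regression*

Here $l_y(a)=ya-\log(1+e^a)$, and the sharp weight is that of Jaakkola and Jordan (2000),
$$W^*(a)=\frac{\tanh(a/2)}{2a},\qquad W^*(0)=1/4$$
(see de Leeuw and Lange (2009)). Weights which are reliable at $s$ and $s/2$ can therefore decay no faster than $1/|a|$, although the true curvature is at most $e^{-|a|}$. If all fitted predictors exceed $R\ge1$ in absolute value, Theorem 5.1 gives $1-\rho\le O(Re^{-R})$ for every such algorithm. In particular, none of them converges superlinearly on all data sets.

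### 5.3 *Multinomial and matched-set likelihoods*

In multinomial regression, an observation contributes $\eta_y-\log\sum_{j=0}^q\exp(\eta_j)$, where $\eta_0=0$. A stratum with one failure in Cox's partial likelihood has the same form. Theorem 4.1 applies to any continuous rule which attaches a positive definite matrix to each such term. Because $C$ does not depend on $q$, the gain available from abandoning lower-bounds does not grow with the number of categories or the size of the matched set.

## 6. Newton-Raphson in Type II models

Böhning and Lindsay (1988) call a concave function *doubly concave* if its second derivative is also concave. They use the resulting trapezoid bound to construct monotonic corrections to Newton-Raphson. That bound is precisely (3.4), so in these models a single step length suffices for our argument. For nonquadratic terms defined on the whole line, it follows that no fixed damping can replace such corrections.

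**THEOREM 6.1.** *Let $q=1$ and take the Newton-Raphson weights $W_y=-l_y''$, assumed positive and continuous. Suppose that for some response $y$ the function $l_y''$ is concave and nonconstant on $\mathbb R$. Then the algorithm cycles at every step length $0<s\le1$.*

PROOF. Take $g=-l_y'$ and $w=g'/s$. Since $g'$ is convex, its integral over an interval is at most the trapezoid, and (3.4) holds. A nonconstant convex function on $\mathbb R$ tends to infinity in at least one direction. Hence $D(z,0)/z^2$ is unbounded. By Lemma 4.3, some period has no multiplier, and Lemma 3.2 supplies the cycle. □

*Example B.* (Log-linear model) The hypothesis holds for the Poisson terms $l_y(a)=ya-e^a$. Every resulting log-likelihood is doubly concave along every line. The one-parameter convergence theorem of Böhning and Lindsay therefore does not extend to arbitrary dimension.

## REFERENCES

Böhning, D. and Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms, *Ann. Inst. Statist. Math.*, **40**, 641–663.

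Browne, R. P. and McNicholas, P. D. (2015). Multivariate sharp quadratic bounds via Σ-strong convexity and the Fenchel connection, *Electron. J. Statist.*, **9**, 1913–1938.

de Leeuw, J. and Lange, K. (2009). Sharp quadratic majorization in one dimension, *Comput. Statist. Data Anal.*, **53**, 2471–2484.

Goujaud, B., Taylor, A. and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

Green, P. J. (1984). Iteratively reweighted least squares for maximum likelihood estimation, and some robust and resistant alternatives (with discussion), *J. Roy. Statist. Soc. Ser. B*, **46**, 149–192.

Jaakkola, T. S. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods, *Statist. Comput.*, **10**, 25–37.

Karimireddy, S. P., Stich, S. U. and Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413.

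Kharitenko, A. and Scherer, C. W. (2022). On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.

Lange, K., Hunter, D. R. and Yang, I. (2000). Optimization transfer using surrogate objective functions, *J. Comput. Graph. Statist.*, **9**, 1–20.

Marschner, I. C. (2011). glm2: Fitting generalized linear models with convergence problems, *The R Journal*, **3**(2), 12–15.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs, *Adv. Math.*, **52**, 213–240.

Voss, H. and Eckhardt, U. (1980). Linear convergence of generalized Weiszfeld's method, *Computing*, **25**, 243–251.

Zozoulenko, N., Falkowski, D., Cass, T. and Gonon, L. (2026). Gradient regularized Newton boosting trees with global convergence, arXiv:2605.00581.
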